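# Bounds on Simultaneous Worst-Case Bayes Errors Given Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether $G$ classes with given means and a common covariance can all be worst-case for one another at once. The largest fraction of the worst-case Bayes error that can always be imposed on every pair is $1/(2\ln G+O(1))$. Measured by differences instead, the unavoidable shortfall increases with $G$ to exactly that of the Gaussian assumption. No generative model stays within a constant factor of the worst case, and in high dimension the Gaussian model is asymptotically minimax.

## I. Introduction

A generative classifier is built one class at a time: the moments of a class are estimated and then completed to a distribution, usually a Gaussian. Frigyik and Gupta [1] showed that other distributions with the same moments can have a much larger Bayes error. They concluded that the Gaussian assumption is not robust, and asked whether another convenient family would come closer to their bound.

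Their distributions share a Dirac measure whose best location depends on the moments of both classes. A class with many neighbors would need a different atom for each of them, and it has only one variance to spend. This raises the question studied here: “Can the worst case happen for every pair of classes at once?”

We answer it for classes with a common covariance, the setting of linear discriminant analysis. For any $G$ means in any dimension, one can choose a single distribution per class so that every pair has, up to an arbitrarily small loss, a fraction $1/(2\ln G+3)$ of its own worst-case Bayes error. The denominator is optimal up to an additive constant. Without a common covariance, the best fraction is exactly $1/(G-1)$.

A generative model must serve all possible means at once, so it is the limiting case of this problem. We bound the errors that such a model can guarantee in each dimension, and characterize them as the dimension grows. On separations up to $R$, the best fraction is $1/(2\ln R+O(1))$, and an explicit Gaussian scale mixture achieves it. This answers the question of [1] for a common covariance.

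The results also change how the optimism of the Gaussian assumption should be read. Gaussians fall short of the worst-case error by as much as $\Delta_*\approx0.0937$. We show that every model falls short by at least $0.079$, and that the least possible shortfall in dimension $d$ is $\Delta_*-c_*/d+O(d^{-2})$, with $c_*\approx0.136$. In high dimension, essentially all of $\Delta_*$ is the cost of modeling each class separately.

Earlier work on moment constraints treats one classification problem at a time (e.g. [1]–[5]). In particular, a theorem of Nishiyama [3] gives the exact two-class worst case that we use as a benchmark. Shamai and Verdú [6] found the worst additive noise for a given pair of signals. We know of no work on attaining the pairwise worst cases simultaneously. The closest result is that of Wei, Bienstock and Polychroniadou [7]: in a high-privacy regime, Gaussian noise is asymptotically optimal for differential privacy among additive noises of equal variance. The Gaussian range of Theorem V.1(a) is a counterpart of their theorem. Here the class distributions need not be translates of one another, all separations are treated, and we obtain the exact $1/d$ term and bounds for finitely many classes.

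Section II gives the definitions. Section III treats $G$ classes, using the relation between mutual information and estimation error of Guo, Shamai and Verdú [8], which is stated in the appendix. Section IV treats generative models, and Section V compares them with the Gaussian model. We close with open questions.

## II. Pairwise Bayes Error

Two equally likely classes with distributions $\nu,\nu'$ on $\mathbb R^d$ have Bayes error
$$B(\nu,\nu')=\tfrac12(\nu\wedge\nu')(\mathbb R^d)=\inf_S\tfrac12\big(\nu(S)+\nu'(S^c)\big).$$
We use two consequences of the last expression. Applying the same map to both classes cannot decrease $B$. Also, for two mixtures with the same mixing law, $B$ is at least the average Bayes error of the components, with equality if the mixing variable is part of the observation.

A common nonsingular covariance can be made the identity by a linear map, so we take it to be $I$. Let $\varphi$ be the standard normal density and $Q$ its upper tail. Gaussians whose means are at distance $t>0$ have Bayes error $Q(t/2)$.

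On the line, with standard deviations $\sigma,\sigma'$ and means at distance $t>0$, the largest Bayes error is [3, Theorem 1]
$$\frac12\cdot\frac{(\sigma+\sigma')^2}{(\sigma+\sigma')^2+t^2}.\tag{II.1}$$
Hence, for covariance $I$, the worst-case Bayes error in every dimension is
$$W(t)=\frac{2}{4+t^2},$$
which is the lower bound of [1]. Indeed, projecting onto the line through the means gives the upper bound. Multiplying an extremal pair on that line by a common Gaussian in the other directions attains it.

An *assignment* on a set of means $M\subseteq\mathbb R^d$ is a family of probability measures $(\nu_\mu)_{\mu\in M}$ in which $\nu_\mu$ has mean $\mu$ and covariance $I$. A *model* is an assignment on all of $\mathbb R^d$. We assume no invariance or regularity in $\mu$. The *ratio* and the *gap* of an assignment are
$$\inf_{\mu\ne\mu'}\frac{B(\nu_\mu,\nu_{\mu'})}{W(|\mu-\mu'|)}\qquad\text{and}\qquad\sup_{\mu\neq\mu'}\big[W(|\mu-\mu'|)-B(\nu_\mu,\nu_{\mu'})\big].$$
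Let $\rho(M)$ be the supremum of the ratio, and $\Delta(M)$ the infimum of the gap, over assignments on $M$. Put
$$\rho_G=\inf_{|M|=G}\rho(M),\qquad\Delta_G=\sup_{|M|=G}\Delta(M),$$
where $M$ may lie in any dimension. Thus $\rho_2=1$ and $\Delta_2=0$.

## III. Bounds for Simultaneous Worst-Case Bayes Error

We create overlap between all pairs at once by observing the class mean in Gaussian noise of random strength. The observation itself has too much variance, so we replace it with an estimate of the mean. This cannot reduce any overlap, and the variance that remains is controlled by the entropy of the class label.

The first lemma measures the overlap and the second controls the variance.

**Lemma III.1.** *For every $t>0$,*
$$\int_0^3Q(t\sqrt\gamma/2)\,d\gamma\ge W(t).$$

*Proof.* Let $s=t/2$ and let $\xi$ be standard normal. Since $2Q(s\sqrt\gamma)=P(\xi^2\ge\gamma s^2)$ and $\min\{a,b\}\ge ab/(a+b)$, the integral equals
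$$\tfrac12E\min\{3,\xi^2/s^2\}\ge\tfrac32E\frac{\xi^2}{3s^2+\xi^2}.$$
By the Cauchy–Schwarz inequality, the last expectation is at least
$$\frac{(E\xi^2)^2}{E[\xi^2(3s^2+\xi^2)]}=\frac1{3s^2+3}.$$
The resulting bound is $1/(2(1+s^2))=W(t)$. ∎

**Lemma III.2.** *Let $\mu_1,\dots,\mu_G\in\mathbb R^d$ be distinct and let $v>\frac23\ln G$. There are probability measures $\lambda_1,\dots,\lambda_G$ on $\mathbb R^d$ such that, for all $i\ne j$,*
$$\int|x-\mu_i|^2d\lambda_i(x)\le v,\qquad B(\lambda_i,\lambda_j)\ge\tfrac13W(|\mu_i-\mu_j|).$$

*Proof.* Let $\gamma$ be uniform on $[0,3]$ and let $Z$ be an independent standard Gaussian vector. Class $i$ produces the observation $O_i=(\gamma,\sqrt\gamma\mu_i+Z)$. For a bounded measurable estimator $T$ with values in $\mathbb R^d$, put $r_i(T)=E|T(O_i)-\mu_i|^2$.

Let $w$ be any probability vector, and let $X=\mu_i$ with probability $w_i$, independently of $(\gamma,Z)$. The posterior mean $T_w$ is bounded. By (A.1),
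$$\sum_iw_ir_i(T_w)=\tfrac23I(X;\sqrt3X+Z)\le\tfrac23\ln G<v.\tag{III.1}$$

The set of vectors that dominate $(r_i(T))_{i\le G}$ for some $T$ is convex. Suppose that it missed the open convex set $\{r:r_i<v\text{ for all }i\}$. A separating hyperplane would then give a probability vector $w$ with $\sum_iw_ir_i(T)\ge v$ for all $T$, contradicting (III.1). So one estimator $T$ has $r_i(T)<v$ for every $i$.

Let $\lambda_i$ be the law of $T(O_i)$. The same map is applied to every class, so
$$B(\lambda_i,\lambda_j)\ge\tfrac13\int_0^3Q(|\mu_i-\mu_j|\sqrt\gamma/2)\,d\gamma.$$
Lemma III.1 completes the proof. ∎

**Theorem III.1.** *For every $G\ge2$,*
$$2\ln G-\tfrac52\le\frac1{\rho_G}\le2\ln G+3.$$
*The same bounds hold if the means are restricted to any fixed dimension.*

*Proof.* We first construct an assignment. Take $v$ and $\lambda_i$ from Lemma III.2, and put $p=1/(1+v)$ and $b_i=\int(x-\mu_i)\,d\lambda_i$. A Dirac measure corrects the mean:
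$$\tilde\nu_i=p\lambda_i+(1-p)\delta_{z_i},\qquad z_i=\mu_i-\frac p{1-p}b_i.$$
Since $|b_i|^2\le v$, the covariance $C_i$ of $\tilde\nu_i$ satisfies
$$\operatorname{tr}C_i\le pv+\frac{p^2v}{1-p}=\frac{pv}{1-p}=1.$$
In particular $C_i\preceq I$. For $0<\eta<1$, the measure
$$\nu_i=(1-\eta)\tilde\nu_i+\eta\,N\big(\mu_i,\;C_i+(I-C_i)/\eta\big)$$
has mean $\mu_i$ and covariance $I$, and it dominates $(1-\eta)p\lambda_i$. This assignment therefore has ratio at least $(1-\eta)/(3+3v)$. Letting $\eta\downarrow0$ and $v\downarrow\frac23\ln G$ gives $\rho_G\ge1/(2\ln G+3)$.

For the other bound, take $\mu_i=2Li\theta$ for $1\le i\le G$, where $\theta$ is a unit vector. Suppose an assignment has ratio $\rho$, and let $U_i=\langle X_i-\mu_i,\theta\rangle$ with $X_i\sim\nu_i$. Using the perpendicular bisector as the decision boundary between classes $i$ and $i+k$ gives
$$\frac{\rho}{1+k^2L^2}\le P(U_i\ge kL)+P(U_{i+k}\le-kL).$$
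Multiply by $(2k-1)L^2$ and sum over all pairs. Because
$$\sum_{k\ge1}(2k-1)L^2\,\mathbf 1\{|u|\ge kL\}\le u^2,$$
the right-hand sides add up to at most $\sum_iEU_i^2=G$. Taking the supremum over assignments and then letting $L\to\infty$, we obtain
$$\frac1{\rho_G}\ge\sum_{k=1}^G\Big(1-\frac kG\Big)\frac{2k-1}{k^2}\ge2\sum_{k=1}^G\frac1k-\frac{\pi^2}6-2.$$
The harmonic sum exceeds $\ln G+0.577$, so this is at least $2\ln G-\frac52$. ∎

The common covariance is what keeps the loss logarithmic.

**Lemma III.3.** *Suppose that each class may have its own prescribed covariance, and that each pair is compared with its own worst-case Bayes error. Then the constant corresponding to $\rho_G$ is exactly $1/(G-1)$.*

*Proof.* For each pair $\{i,j\}$, choose distributions $\nu_{ij},\nu_{ji}$ that are arbitrarily close to worst-case. The average $\nu_i=\sum_{j\ne i}\nu_{ij}/(G-1)$ has the moments of class $i$, and $B(\nu_i,\nu_j)\ge B(\nu_{ij},\nu_{ji})/(G-1)$.

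Conversely, work on the line. Give class $1$ mean $0$ and variance $1$, and give class $j\ge2$ mean $j\eta$ and variance $\eta^4$. By (II.1), the worst-case error of each pair $\{1,j\}$ tends to $1/2$ as $\eta\to0$. The open intervals $J_j$ of length $\eta$ centered at $j\eta$ are disjoint, so one of them has $\nu_1(J_j)\le1/(G-1)$. Chebyshev's inequality gives $\nu_j(J_j^c)\le4\eta^2$. For this pair, $2B(\nu_1,\nu_j)\le1/(G-1)+4\eta^2$. Now let $\eta\to0$. ∎

## IV. Bounds for Generative Models

The *guaranteed error* of an assignment is the nonincreasing function
$$e(t)=\inf\{B(\nu_\mu,\nu_{\mu'}):|\mu-\mu'|\le t\}.$$
As in [1], we obtain upper bounds from linear decision boundaries. We average these boundaries over positions and directions, in the manner of the Hunt–Stein argument [9].

Let $\xi_m$ be the first coordinate of a uniform point on the sphere of radius $\sqrt m$ in $\mathbb R^m$, and let $\xi_\infty$ be standard normal. Write $Q_m(s)=P(\xi_m\ge s)$. For a random variable $V\ge0$ independent of $\xi_m$, and for $t>0$, put
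$$b_{m,V}(t)=P\big(\sqrt V\xi_m\ge t/2\big)=E\,Q_m\Big(\frac t{2\sqrt V}\Big).$$
Call $V$ a *scale* if $EV=1$. If $EV<1$, adding a constant makes $V$ a scale and does not decrease $b_{m,V}$.

**Lemma IV.1.** *For positive integers $k$ and $d$ there is a set $M_{k,d}\subset\mathbb R^d$ of $(k^2d)^d$ points with the following property. For every assignment on $M_{k,d}$ there is a random variable $V\ge0$ with $1\le EV\le1+1/k$ and*
$$(1-t/k)\,e(t+1/k)\le b_{d,V}(t)\qquad\text{for }0<t<k.$$

*Proof.* Divide $K=[0,k\sqrt d]^d$ into $(k^2d)^d$ congruent cubes, and let $M_{k,d}$ consist of their centers. Write $[x]$ for the center of the cube containing $x$, so that $|x-[x]|\le1/(2k)$. Let $X$ be uniform on $K$, draw $Y$ from $\nu_{[X]}$, and put $V=|Y-X|^2/d$. Then $EV=1+E|X-[X]|^2/d$, which is in the stated range.

For a unit vector $\theta$, let
$$a(x,\theta)=\nu_{[x]}\{y:\langle y-x,\theta\rangle\ge t/2\}.$$
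If $x$ and $x+t\theta$ are both in $K$, their centers are within distance $t+1/k$. The bisector of $x$ and $x+t\theta$ then gives
$$2e(t+1/k)\le a(x,\theta)+a(x+t\theta,-\theta).$$
Such points $x$ fill a fraction at least $1-t\|\theta\|_1/(k\sqrt d)\ge1-t/k$ of $K$. Integrating over them yields
$$2(1-t/k)\,e(t+1/k)\le Ea(X,\theta)+Ea(X,-\theta).$$
Finally, average over a uniform $\theta$ independent of $(X,Y)$. Then $\langle Y-X,\pm\theta\rangle$ has the law of $\sqrt V\xi_d$, so the right-hand side becomes $2b_{d,V}(t)$. ∎

**Theorem IV.1.** *In each statement below, the inequality holds for all $t>0$ simultaneously.*

(a) *For every model on $\mathbb R^d$ there is a scale $V$ with $e\le b_{d,V}$.*

(b) *For every scale $V$ and every $d$, there is a model on $\mathbb R^d$ with $e\ge b_{d+2,V}$, and there is one with $e\ge b_{\infty,V}$.*

(c) *Every sequence of models in dimensions tending to infinity has a subsequence along which $\limsup e(t)\le b_{\infty,V}(t)$ for some scale $V$.*

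*Hence a function can be guaranteed in every dimension if and only if it lies below $b_{\infty,V}$ for some scale $V$.*

*Proof.* (a) Restrict the model to $M_{k,d}$, which can only increase $e$, and let $V_k$ be given by Lemma IV.1. These variables have bounded means, so a subsequence converges in law to some $V$ with $EV\le1$. For $t'<t$ and large $k$ we have $e(t)\le e(t'+1/k)$. The portmanteau theorem for closed sets then gives
$$e(t)\le\limsup_kb_{d,V_k}(t')\le b_{d,V}(t').$$
Let $t'\uparrow t$, and add a constant to $V$ if necessary.

(b) Let $\nu_\mu$ be the law of $\mu+\sqrt VU$, where $U$ is independent of $V$ and uniform on the ball of radius $\sqrt{d+2}$. The vector $U$ has covariance $I$, and each coordinate has the law of $\xi_{d+2}$ (see the appendix). For two translates of a radially nonincreasing density, the bisector is a Bayes boundary. Given $V$, the Bayes error at distance $t$ is therefore $Q_{d+2}(t/(2\sqrt V))$. Averaging over $V$ gives $e\ge b_{d+2,V}$. Taking $U$ standard Gaussian gives the second model.

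(c) Pass to a subsequence along which the scales from (a) converge in law. Since $\xi_d\to\xi_\infty$ in law, the portmanteau theorem applies as before. ∎

Because $\xi_m$ is symmetric with unit variance, $\int_0^\infty t\,b_{m,V}(t)\,dt=EV$. By part (a), every model in every dimension satisfies
$$\int_0^\infty t\,e(t)\,dt\le1.\tag{IV.1}$$
The Gaussian model attains equality. A model that guarantees more than the Gaussian over one range of separations must therefore guarantee less over another.

**Corollary IV.1.** *For $R\ge1$, let $\rho_d(R)$ be the supremum of the ratio over models on $\mathbb R^d$ when only pairs with $|\mu-\mu'|\le R$ are counted. Then, for every $d$,*
$$\ln(1+R^2/4)\le\frac1{\rho_d(R)}\le2\ln R+4.$$
*In particular, $\rho(\mathbb R^d)=0$.*

*Proof.* A ratio of $\rho$ implies $e\ge\rho W$ on $(0,R]$. Since $\int_0^RtW(t)\,dt=\ln(1+R^2/4)$, the first inequality follows from (IV.1).

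For the second, put $\alpha=1/(2\ln R+4)$. Give $\gamma$ density $\alpha$ on $[R^{-2},3]$ and an atom of mass $2\alpha R^{-2}$ at $R^{-2}$. This uses total mass $\alpha(3+R^{-2})\le1$. Place the remaining mass at $\gamma=\infty$, and let $V=1/\gamma$. Then $EV=\alpha(\ln(3R^2)+2)\le1$. For $t\le R$,
$$2R^{-2}Q\Big(\frac t{2R}\Big)\ge2R^{-2}Q(\tfrac12)\ge\tfrac12R^{-2}\ge\int_0^{R^{-2}}Q(t\sqrt\gamma/2)\,d\gamma.$$
Lemma III.1 now gives $b_{\infty,V}(t)\ge\alpha W(t)$, and Theorem IV.1(b) supplies the model. ∎

The ratio of the Gaussian model on the same range is only $e^{-(1+o(1))R^2/8}$.

## V. Comparison to the Gaussian Model

The Gaussian model has a poor ratio, but we now show that its gap is asymptotically the best possible. That gap is
$$\Delta_*=\sup_{s>0}D(s),\qquad D(s)=W(2s)-Q(s).$$
We first locate this supremum and then optimize over the scale in Theorem IV.1.

**Lemma V.1.** *There is an $s_*\in(\frac12,1)$ such that $D$ is strictly increasing on $[0,s_*]$ and strictly decreasing on $[s_*,\infty)$. Moreover, $D''(s_*)<0$.*

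*Proof.* We have $D'(s)=s(1+s^2)^{-2}(e^{\psi(s)}-1)$, where
$$\psi(s)=\ln\frac{\varphi(s)(1+s^2)^2}{s},\qquad\psi'(s)=-\frac{(s^2-1)^2}{s(1+s^2)}.$$
So $\psi$ is strictly decreasing. Also $e^{\psi(1/2)}=\frac{25}8\varphi(\frac12)>1$ and $e^{\psi(1)}=4\varphi(1)<1$. The unique zero $s_*$ of $\psi$ thus lies in $(\frac12,1)$, where $\psi'<0$. ∎

Numerically, $s_*\approx0.666$ and $\Delta_*=D(s_*)\approx0.0937$.

Let $q_m$ be the density of $\xi_m$. For $m=\infty$, the next lemma is the classical optimization of a pulsed Gaussian jammer (see [10]). The same tangent-line argument works for finite $m$.

**Lemma V.2.** *For $4\le m\le\infty$, the equation $2Q_m(s)=sq_m(s)$ has a unique root $s_m$ in $(0,\sqrt3)$. The maximum of $b_{m,V}(2s)$ over scales $V$ is*
$$\widehat Q_m(s)=\begin{cases}Q_m(s),&0<s\le s_m,\\ Q_m(s_m)\,s_m^2/s^2,&s>s_m.\end{cases}$$
*For $s<s_m$, only $V\equiv1$ attains it. Finally, $s_m\to s_\infty>1$.*

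*Proof.* Put $F(v)=Q_m(v^{-1/2})$ and $F(0)=0$, so that $b_{m,V}(2s)=EF(V/s^2)$. With $z=v^{-1/2}$ we have $F'(v)=z^3q_m(z)/2$. Differentiating (A.2), or $\varphi$ when $m=\infty$, shows that $z^3q_m(z)$ strictly increases on $(0,\sqrt3)$ and strictly decreases on $(\sqrt3,\sqrt m)$. Hence $F$ is convex on $[0,\frac13]$ and strictly concave on $[\frac13,\infty)$.

The tangent to $F$ at $v$ has intercept $Q_m(z)-zq_m(z)/2$, whose derivative in $z$ is $-(z^3q_m(z))'/(2z^2)$. The intercept therefore strictly decreases from $\frac12$ until $z=\sqrt3$, and then strictly increases to $0$. This gives the unique root $s_m$. Pointwise convergence of the intercepts gives $s_m\to s_\infty$, and $2Q(1)>\varphi(1)$ gives $s_\infty>1$.

If $z\le s_m$, the tangent lies above $F$ on $[\frac13,\infty)$ by concavity. It also lies above $F$ at $0$, and so on $[0,\frac13]$ by convexity. If $z<s_m$, it touches $F$ only at $v$. Taking $z=s$ and averaging proves the claims for $s\le s_m$.

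For $s>s_m$, use the tangent with $z=s_m$, which gives $F(v)\le Q_m(s_m)s_m^2v$ for all $v\ge0$. Equality holds for the scale with values $0$ and $s^2/s_m^2$. ∎

**Theorem V.1.**

(a) *For $d\ge4$ and $t>0$, the supremum of $e(t)$ over models on $\mathbb R^d$ lies between $\widehat Q_{d+2}(t/2)$ and $\widehat Q_d(t/2)$. As $d\to\infty$ it tends to $\widehat Q_\infty(t/2)$, which is the Gaussian error $Q(t/2)$ for all $t\le2s_\infty\approx2.38$.*

(b) *With $c_*=(3s_*-s_*^3)\varphi(s_*)/4\approx0.136$,*
$$\Delta(\mathbb R^d)=\Delta_*-\frac{c_*}d+O(d^{-2}).$$

(c) *If models in dimensions tending to infinity have gaps tending to $\Delta_*$, then $\limsup e(t)\le Q(t/2)$ for every $t>0$.*

(d) *In every dimension, $\Delta(\mathbb R^d)\ge0.079$.*

*Proof.* Part (a) combines Theorem IV.1 with Lemma V.2. For the other parts, note that $W$ is decreasing, so an assignment with gap at most $\Delta$ has
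$$e(t)\ge W(t)-\Delta\qquad\text{for all }t>0.\tag{V.1}$$

(b) Put $\kappa(s)=(3s-s^3)\varphi(s)/4$. For large $d$ we have $s_*<s_d$. Part (a), (V.1) and (A.3) then give
$$\Delta(\mathbb R^d)\ge W(2s_*)-Q_d(s_*)=\Delta_*-\kappa(s_*)/d+O(d^{-2}).$$

For the upper bound, use the model of uniform distributions on balls of radius $\sqrt{d+2}$. Its gap is $\sup_s[W(2s)-Q_{d+2}(s)]$. Values $s\ge3$ contribute at most $W(6)=1/20<\Delta_*$. On $[0,3]$, Lemma V.1 gives $D(s)\le\Delta_*-a(s-s_*)^2$ for some $a>0$, and $\kappa$ has some Lipschitz constant $L$. By (A.3), on this interval
$$W(2s)-Q_{d+2}(s)\le\Delta_*-\frac{\kappa(s_*)}{d+2}-a(s-s_*)^2+\frac{L|s-s_*|}{d+2}+O(d^{-2}).$$
The two terms involving $s$ add up to at most $L^2/(4a(d+2)^2)$, which proves (b).

(c) Every subsequence has a further subsequence to which Theorem IV.1(c) applies with some scale $V$. By (V.1), $b_{\infty,V}(2s_*)\ge Q(s_*)$. Since $s_*<s_\infty$, Lemma V.2 forces $V\equiv1$.

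(d) If a model has gap at most $\Delta\in(0,\frac12)$, then (IV.1) and (V.1) give
$$1\ge\int_0^\infty t\,(W(t)-\Delta)_+\,dt=\ln\frac1{2\Delta}-1+2\Delta.$$
At $\Delta=0.079$ the right-hand side exceeds $1.003$. ∎

The table illustrates part (a). Beyond $t\approx2.38$ the limit is about $0.663/t^2$, and the best model depends on $t$.

| $t$ | Worst case $W(t)$ | Best guaranteed error, $d\to\infty$ | Gaussian error |
|---|---|---|---|
| 1 | 0.400 | 0.309 | 0.309 |
| 2 | 0.250 | 0.159 | 0.159 |
| 4 | 0.100 | 0.041 | 0.023 |
| 8 | 0.029 | 0.010 | 0.00003 |

We now return to finitely many classes, where each distribution may depend on all the means. This freedom always allows a gap below $\Delta_*$, but the guaranteed improvement vanishes slowly as $G$ grows.

**Theorem V.2.** *There are absolute constants $c,C>0$ such that, for all $G\ge3$,*
$$\Delta_*-C\,\frac{\ln\ln G}{\ln G}\le\Delta_G\le\Delta_*-\frac c{(\ln G)^4}.$$
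*In particular $\Delta_G\to\Delta_*$, and the least $G$ with $\Delta_G\ge\Delta_*-\epsilon$ is $\exp(\epsilon^{-\Theta(1)})$ as $\epsilon\to0$.*

*Proof.* For the lower bound, take any assignment on $M_{d,d}$ with $d$ large, and let $V$ be given by Lemma IV.1. Apply Lemma V.2 to the scale $V/EV$, and then use (A.3):
$$(1-2s_*/d)\,e(2s_*+1/d)\le Q_d\big(s_*/\sqrt{EV}\big)=Q(s_*)+O(1/d).$$
By (V.1), the gap is at least $\Delta_*-O(1/d)$. The set $M_{d,d}$ has $d^{3d}$ points, and $\Delta_G$ is nondecreasing in $G$. Choosing the largest $d$ with $d^{3d}\le G$ proves the lower bound, after enlarging $C$ to cover small $G$.

For the upper bound, we perturb each Gaussian along directions supplied by Lemma III.2. Take its measures $\lambda_i$ with $v=\ln G$. Let $u_i$ be the random unit vector pointing from $\mu_i$ to a sample from $\lambda_i$, with a fixed choice if the two points coincide.

Let $f_v$ denote the $N(0,v)$ density. Put $h=-f_{1/2}^{(4)}/(A\varphi)$, where $A>0$ is a constant large enough that $|h|\le1$. Let $g_i$ be the $N(\mu_i,I)$ density, and for $0<\eta\le\frac12$ define
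$$p_i(x)=g_i(x)\big(1+\eta\,Eh(\langle x-\mu_i,u_i\rangle)\big).$$
The function $h\varphi$ integrates every polynomial of degree at most three to zero. Hence $p_i$ is a probability density with mean $\mu_i$ and covariance $I$.

Consider a pair with $\mu_j-\mu_i=2s\theta$, where $|\theta|=1$ and $\frac12\le s\le1$. The measure $\lambda_i\wedge\lambda_j$ has mass at least $\frac23W(2)=\frac16$. By Markov's inequality, it gives mass at least $\frac1{12}$ to the points within $\sqrt{24\ln G}$ of both means. At each such point $x$, one of $|\langle x-\mu_i,\theta\rangle|$ and $|\langle x-\mu_j,\theta\rangle|$ is at least $\frac12$. Therefore
$$E\langle u_i,\theta\rangle^4+E\langle u_j,\theta\rangle^4\ge\frac1{12(96\ln G)^2}.\tag{V.2}$$

Next we compute the error of the bisector. Fix a unit vector $u$, and put $a=\langle u,\theta\rangle$ and $\sigma^2=1-a^2/2$. Weight the standard Gaussian measure by $h(\langle x,u\rangle)$ and project it onto $\pm\theta$. The resulting signed measure has Fourier transform $-A^{-1}a^4\omega^4e^{-\sigma^2\omega^2/2}$, so its density is $-A^{-1}a^4f^{(4)}_{\sigma^2}$. Its mass on $[s,\infty)$ is
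$$A^{-1}a^4\sigma^{-4}(3z-z^3)\varphi(z),\qquad z=s/\sigma\in[\tfrac12,\sqrt2].$$
This is at least a positive absolute constant times $a^4$. By (V.2), the bisector has error at least $Q(s)+c_1\eta/(\ln G)^2$ for an absolute $c_1>0$.

The error of the bisector exceeds the Bayes error by $\frac12\int_S|p_i-p_j|$, where $S$ is the set on which $p_i-p_j$ and $g_i-g_j$ have opposite signs. On $S$,
$$|p_i-p_j|+|g_i-g_j|\le\eta(g_i+g_j).$$
At distance $r$ from the bisector, $|g_i-g_j|/(g_i+g_j)=\tanh(sr)$. So $S$ lies within distance $4\eta$ of the bisector, and has mass at most $4\eta$ under each Gaussian. The excess is thus at most $4\eta^2$, and
$$B(p_i,p_j)\ge Q(s)+\frac{c_1\eta}{(\ln G)^2}-4\eta^2.$$
Take $\eta=c_2/(\ln G)^2$, where
$$c_2=\min\big\{c_1/8,\ \Delta_*-D(\tfrac12),\ \Delta_*-D(1)\big\}>0.$$
For these pairs, $W-B\le\Delta_*-c_1c_2/(2(\ln G)^4)$.

For every other pair, $p_i\ge(1-\eta)g_i$ and $p_j\ge(1-\eta)g_j$ give $B\ge Q(s)-\eta/2$. Lemma V.1 gives $D(s)\le\Delta_*-c_2$, so $W-B\le\Delta_*-c_2/2$. ∎

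## VI. Discussion and Open Questions

The worst-case Bayes error of a pair is attained by distributions tailored to each other, and we have measured how much of it survives when a class must face many others. The practical conclusion depends on the criterion. If small error probabilities matter on a relative scale, the Gaussian assumption is exponentially optimistic, and the scale mixture of Corollary IV.1 is an asymptotically optimal replacement. If absolute differences matter, no model improves much on the Gaussian, and the improvement disappears in high dimension.

Theorem V.2 identifies the limit of $\Delta_G$ but not the exact rate: the power of $\ln G$ remains between one and four. Theorem III.1 leaves open whether $1/\rho_G-2\ln G$ converges, and whether widely and equally spaced collinear means are extremal for every $G$.

We have assumed equal priors within each pair and two known moments. It would be useful to interpolate between Theorem III.1 and Lemma III.3 in terms of how much the covariances differ. It is also natural to ask what replaces $2\ln G$ when the classes share their first $n$ centered moments. Our construction would then need a substitute for (A.1) that controls higher powers of the estimation error.

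## Appendix: Gaussian Channels and Marginals of Spheres

Let $X$ be a random vector with finite second moment, and let $Z$ be an independent standard Gaussian vector. With information measured in nats, [8, Theorem 2] gives, for every $\Gamma>0$,
$$I(X;\sqrt\Gamma X+Z)=\frac12\int_0^\Gamma E\big|X-E[X\mid\sqrt\gamma X+Z]\big|^2\,d\gamma.\tag{A.1}$$
If $X$ takes at most $G$ values, the left-hand side is at most $\ln G$.

For $2\le m<\infty$, the density of $\xi_m$ is
$$q_m(x)=\frac{\Gamma(m/2)}{\sqrt{\pi m}\,\Gamma((m-1)/2)}\Big(1-\frac{x^2}m\Big)^{(m-3)/2},\qquad|x|<\sqrt m.\tag{A.2}$$
A coordinate of a uniform point in the ball of radius $\sqrt{d+2}$ in $\mathbb R^d$ has density proportional to $(1-x^2/(d+2))^{(d-1)/2}$. That density is therefore $q_{d+2}$.

Stirling's formula and the expansion of the logarithm give, uniformly on bounded sets,
$$q_m(x)=\varphi(x)\Big(1-\frac{x^4-6x^2+3}{4m}\Big)+O(m^{-2}).$$
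Integrating from $0$ to $s$ yields, again uniformly on bounded sets,
$$Q_m(s)=Q(s)+\frac{(3s-s^3)\varphi(s)}{4m}+O(m^{-2}).\tag{A.3}$$
The passage from spherical distributions to Gaussian scale mixtures used in Theorem IV.1(c) is classical; see [11].
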